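# Exact differentiability orders of singular normal distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize, at every point and for every order, the differentiability of the probability that a nondegenerate normal random vector satisfies a finite system of linear inequalities. Singular normal distribution functions have this form. A Taylor expansion of order $k$ exists at a point if and only if every face with linearly dependent active rows has codimension greater than $k$. Hence, the nondegeneracy condition of Henrion and Römisch is necessary for smoothness. For positive variances, we give an equivalent criterion for the local continuity of all mixed derivatives formed from a prescribed list of directions. If the matrix varies too, regularity on a neighborhood also depends on degeneracies at infinity, and nondegeneracy no longer implies smoothness. Finally, we determine when derivatives with respect to the covariance matrix extend continuously to singular matrices.

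**Keywords** Singular normal distributions · Higher order differentiability · Degenerate inequality systems · Probabilistic constraints · Stochastic optimization

## 1 Introduction

Let $\xi$ be an $s$-dimensional random vector with a nondegenerate normal distribution, let $A$ be an $(m,s)$-matrix and let $\gamma\in\mathbb R^m$. The distribution of $\eta=A\xi+\gamma$ is called singular normal if $\operatorname{rank}A<m$. Its distribution function is $\Phi_\eta(x)=\varphi(A,x-\gamma)$, where

$$\varphi(A,b):=P(A\xi\le b).\tag{1}$$

The function (1) underlies linear probabilistic constraints $P(A(x)\xi\le h(x))\ge p$. In network design, for instance, there are usually far more inequalities than random demands (see Prékopa 1995). For algorithms and optimality conditions, one needs to know how often $\varphi$ can be differentiated.

Henrion and Römisch (2010, Theorem 3.2) proved that $\Phi_\eta$ is smooth at $x$ if the system $Az\le x-\gamma$ is nondegenerate, which means that the active rows are linearly independent at each solution. They suggested that differentiability might persist when $A$ varies. Their theorem gives no information at degenerate points, where the behavior can be intricate. As an example, take $s\ge2$ and

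$$\eta=(\xi_1,\dots,\xi_s,\ \xi_1+\dots+\xi_s,\ \xi_1+\dots+\xi_s).\tag{2}$$

We shall see that $\Phi_\eta$ is not continuously differentiable on any neighborhood of the origin. Yet it has a Taylor expansion of order $s-1$ there, and none of order $s$.

Later work has supplied formulae and weaker sufficient conditions. Henrion and Möller (2012) obtained a gradient formula, and van Ackooij and Minoux (2015) described the subdifferential of $\Phi_\eta$. Van Ackooij and Henrion (2017) derived first order differentiability from pairwise independence of the active gradients, also for nonlinear systems. Second derivatives were studied by van Ackooij and Malick (2017). Zhang (2023) bounded the derivatives of order $k$ of a normal distribution function when any $k$ components are nondegenerate (see also Fang et al. 2023). Koyama (2013) proved that (1) is analytic in $(A,b)$ for polyhedra in general position, a notion which includes points at infinity. For volumes of polytopes, Koçak and Ratiu (2010) deduced smoothness from $k$-wise independence of the normals. In the same setting, wall crossing formulae and the differential operators which preserve continuity are known from spline theory (Boysal and Vergne 2008; Lenz 2014). We therefore do not claim the sufficiency of rank conditions for a fixed matrix as a contribution.

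This paper provides necessary and sufficient conditions of all orders. Section 2 finds the exact order of Taylor expansion of (1) at an arbitrary point, without any constraint qualification. Section 3 derives the converse of the theorem of Henrion and Römisch and, for positive variances, an exact criterion for mixed derivatives in prescribed directions. Section 4 treats variable matrices, where the suggested extension turns out to be false in general, and variable covariances.

## 2 Taylor expansions of polyhedral probabilities

We denote the rows of $A$ by $a_i$. For $I\subseteq\{1,\dots,m\}$, the symbols $A^I$ and $b^I$ refer to the rows indexed by $I$, and $\mathbf 1_I$ is the indicator vector of $I$. The vector of ones is $\mathbf 1$. The letter $c$ stands for positive constants which may change from line to line.

**Definition 2.1** Let $I(A,b)$ be the family of all active sets $\{i\mid a_iz=b_i\}$ of solutions $z$ of $Az\le b$. With $\min\emptyset=\infty$, put

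$$\kappa(A,b):=\min\{\operatorname{rank}A^I\mid I\in I(A,b),\ \operatorname{rank}A^I<\#I\}.$$

The members $I$ of $I(A,b)$ correspond to the nonempty faces of the solution set, and $\operatorname{rank}A^I$ is the codimension of the face. Thus, $\kappa$ is the least codimension of a face with dependent active rows. The system $(A,b)$ is nondegenerate if and only if $\kappa(A,b)=\infty$.

**Definition 2.2** A function $F$ has a *Taylor expansion of order $k$* at $\bar w$ if there is a polynomial $q$ with $q(\bar w)=F(\bar w)$ and $F(w)-q(w)=o(|w-\bar w|^k)$.

For $k=0$ this is continuity, and for $k=1$ it is Fréchet differentiability.

In order to argue by induction, we enlarge the class of functions (1). A *weight* is a $C^\infty$ function $f(p,z)$ of $z\in\mathbb R^s$ and of a parameter $p$ from an open set, all of whose partial derivatives (including $f$ itself) are $O((1+|z|)^{-N})$ for every $N$, locally uniformly in $p$. We consider

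$$F(w):=\int_{\{Az\le b\}}f(p,z)\,dz,\qquad w=(A,b,p),\tag{3}$$

near a point $\bar w=(\bar A,\bar b,\bar p)$, and write $\varepsilon:=|w-\bar w|$. The cases $m=0$ and $s=0$ are admitted, $\mathbb R^0$ being a point of mass one.

Suppose that $\bar a_i\ne0$, say $\bar a_{i1}\neq0$. For $w$ near $\bar w$, the solutions of $a_iz=b_i$ are

$$Z(y)=(\zeta(y),y),\qquad \zeta(y)=a_{i1}^{-1}\Big(b_i-\sum_{l\ge2}a_{il}y_l\Big),\qquad y=(y_2,\dots,y_s).$$

Inserting $Z(y)$ into the other inequalities gives a system $A'y\le b'$ whose data depend smoothly on $(A,b)$. For $i\notin J$, one has

$$\operatorname{rank}(A')^J=\operatorname{rank}A^{J\cup\{i\}}-1,\qquad J\in I(A',b')\iff J\cup\{i\}\in I(A,b).\tag{4}$$

In particular, $\kappa(A',b')\ge\kappa(A,b)-1$.

Our criterion rests on three propositions. The first one is a version of the classical representation of derivatives by surface integrals (see Uryasev 1995). Induction over facets was also used by Koçak and Ratiu (2010).

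**Proposition 2.1** *If $\theta$ is an entry of $p$, put $F_\theta(w):=\int_{\{Az\le b\}}\partial_\theta f\,dz$. If $\theta$ is an entry of $(a_i,b_i)$ and $\bar a_{i1}\ne0$, put*

$$F_\theta(w):=\int_{\{A'y\le b'\}}\operatorname{sgn}(a_{i1})\,\partial_\theta\zeta(y)\,f(p,Z(y))\,dy.\tag{5}$$

*Then, near $\bar w$, $F$ is an indefinite integral of $F_\theta$ along every segment parallel to the $\theta$-axis. The integrand in (5) is a weight with parameter $(p,a_i,b_i)$.*

*Proof* For entries of $p$, differentiate under the integral. For entries of $(a_i,b_i)$, let $\psi(z)$ be the product of $f(p,z)$ and the indicator function of the inequalities $j\ne i$. This function does not depend on $\theta$. If $a_{i1}>0$, then

$$F=\int\!\!\int_{-\infty}^{\zeta(y)}\psi(z_1,y)\,dz_1\,dy.$$

For fixed $y$, the map $\theta\mapsto\zeta(y)$ is affine or a multiple of $1/\theta$, hence constant or a diffeomorphism. By the substitution rule, the increment of the inner integral equals $\int\psi(Z(y))\,\partial_\theta\zeta(y)\,d\theta$. Fubini's theorem gives the first assertion. For $a_{i1}<0$, the inner integral runs from $\zeta(y)$ to $\infty$, which changes the sign. The last assertion holds because $|Z(y)|\ge|y|$ and all derivatives of $\zeta$ grow at most linearly in $y$. □

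**Proposition 2.2** *Let $Q:=\{z\mid\bar Az\le\bar b\}$. If $Q$ is empty, then $F(w)=O(\varepsilon^N)$ for every $N$. If $Q$ is nonempty and has codimension $r$, then $F(w)=O(\varepsilon^r)$.*

*Proof* Every solution of $Az\le b$ satisfies $\bar Az\le\bar b+c\varepsilon(1+|z|)\mathbf 1$. If $Q$ is empty, Farkas' lemma provides $\lambda\ge0$ with $\lambda^T\bar A=0$ and $\lambda^T\bar b<0$. Consequently, $1+|z|\ge c/\varepsilon$, and the claim follows from the decay of $f$.

If $Q$ is nonempty, the error bound of Hoffman (1952) states that $\operatorname{dist}(z,Q)\le c\,|(\bar Az-\bar b)_+|$ for all $z$. For solutions of $Az\le b$, this gives $\operatorname{dist}(z,Q)\le c\varepsilon(1+|z|)$. Hence, the solutions with $1+|z|\le R$ fill a volume of at most $c(\varepsilon R)^rR^{s-r}$. Summing over dyadic shells and using the decay of $f$ proves the claim. □

**Proposition 2.3** *If $k\ge0$ is an integer with $\kappa(\bar A,\bar b)\ge k$, then $F(w)=q(w)+O(\varepsilon^k)$ for some polynomial $q$.*

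*Proof* We use induction on $k$, for all dimensions and weights simultaneously. The case $k=0$ is local boundedness. Let $k\ge1$. By Proposition 2.2, we may assume that $Q\neq\emptyset$.

First, we dispose of zero rows. If $\bar a_j=0$, then $\bar b_j\ge0$. Suppose that $\bar b_j=0$. The active set $I$ at a relative interior point of $Q$ then contains $j$, so its rows are dependent. Therefore, $\operatorname{codim}Q=\operatorname{rank}\bar A^I\ge k$, and Proposition 2.2 yields the claim with $q=0$. If $\bar b_j>0$, then $j$ is never active, and $a_jz>b_j$ forces $|z|\ge c/\varepsilon$. Deleting this row leaves $\kappa$ unchanged and alters $F$ by $O(\varepsilon^k)$.

Thus, we may assume that $\bar A$ has no zero row, so that Proposition 2.1 applies to every entry $\theta$ of $w$. By (4), each $F_\theta$ is the composition of a smooth map with an integral of type (3) whose reference system has $\kappa\ge k-1$. The induction hypothesis and Taylor's formula give polynomials $q_\theta$ with

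$$F_\theta(w)=q_\theta(w)+O(\varepsilon^{k-1}).$$

Now, pass from $\bar w$ to $w$ by changing one entry at a time, in a fixed order, and integrate. The $q_\theta$ contribute a polynomial in $w$, and the remainders contribute $O(\varepsilon^k)$. □

We can now state the main result of this section.

**Theorem 2.1** *Let $\xi$ have a positive density which is a weight, for instance a nondegenerate normal density. For arbitrary $A$, $b$ and $k\ge0$, the following are equivalent:*

*(a) $\kappa(A,b)>k$.*

*(b) As a function of matrix and right-hand side, $\varphi$ has a Taylor expansion of order $k$ at $(A,b)$, with a remainder of order $k+1$.*

*(c) $\varphi(A,\cdot)$ has a Taylor expansion of order $k$ at $b$.*

*Proof* Proposition 2.3 shows that (a) implies (b), and (b) clearly implies (c). For the remaining implication, we use the identity

$$\sum_{L\subseteq J}(-1)^{\#L}\varphi(A,b+t\mathbf 1-2t\mathbf 1_L)=P\big(A\xi\le b+t\mathbf 1,\ A^J\xi>b^J-t\mathbf 1\big),\tag{6}$$

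which holds for all index sets $J$ and all $t>0$.

Assume (c) and $r:=\kappa(A,b)\le k$. Let $z_0$ be a solution whose active set $I$ satisfies $\operatorname{rank}A^I=r<\#I$, and choose $J\subseteq I$ with $\#J=r+1$. By (c), $\varphi(A,b+h)$ is a polynomial of degree at most $r$ up to an error $o(|h|^r)$. The left-hand side of (6) is a mixed difference of order $r+1$ and annihilates this polynomial. Hence, it is $o(t^r)$.

On the other hand, for a small constant $c$ and all small $t$, the event in (6) occurs whenever

$$\xi=z_0+u+v,\qquad u\in\operatorname{Ker}A^I,\ |u|\le c,\qquad v\perp\operatorname{Ker}A^I,\ |v|\le ct.$$

These points fill a volume proportional to $t^r$, on which the density is bounded away from zero. So the right-hand side of (6) is at least $ct^r$, a contradiction. □

Identity (6) turns the difference into a probability. This is why the singularities produced by different faces cannot cancel.

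The gradient formula of Henrion and Möller (2012) now extends to every point of differentiability. Below, conditioning refers to the normalized restriction of the density to the hyperplane.

**Corollary 2.1** *In the setting of Theorem 2.1, let $A$ have no zero row and let $\kappa(A,b)\ge2$. Denote by $f_i$ the density of $a_i\xi$ and by $\chi_i$ the indicator of the event $\{a_j\xi\le b_j\ (j\ne i)\}$. Then,*

$$\frac{\partial\varphi}{\partial b_i}=f_i(b_i)\,E[\chi_i\mid a_i\xi=b_i],\qquad\frac{\partial\varphi}{\partial a_{il}}=-f_i(b_i)\,E[\xi_l\chi_i\mid a_i\xi=b_i].$$

*Proof* The right-hand sides are the integrals (5). By (4) and Proposition 2.3, they are continuous at $(A,b)$. Now apply Proposition 2.1. □

## 3 Differentiability of singular normal distribution functions

In this section, $A$ is fixed and $\xi$ has a nondegenerate normal distribution. We need the following known result. Its first part is Proposition 3.1 in Henrion and Römisch (2010). The formula is due to Naiman and Wynn (1997).

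**Theorem 3.1** *If $(A,b)$ is nondegenerate, then $I(A,b')=I(A,b)$ for all $b'$ near $b$, and*

$$\varphi(A,b)=\sum_{I\in I(A,b)}(-1)^{\#I}P(A^I\xi>b^I).\tag{7}$$

The term for $I=\emptyset$ equals one, and the sum is empty for an infeasible system. Each other term is the integral of a normal density over the positive orthant. It depends real analytically on $(A,b)$ wherever $A^I$ has full row rank, because the integral is holomorphic in the mean and the covariance matrix. We obtain a strong converse of the theorem of Henrion and Römisch:

**Corollary 3.1** *The following are equivalent: the system $(A,\bar x-\gamma)$ is nondegenerate; $\Phi_\eta$ is real analytic near $\bar x$; $\Phi_\eta$ has a Taylor expansion of order $\operatorname{rank}A$ at $\bar x$.*

*Proof* Nondegeneracy implies analyticity by Theorem 3.1, and analyticity gives the expansion. By Theorem 2.1, the expansion implies $\kappa>\operatorname{rank}A$, hence $\kappa=\infty$. □

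For the rest of this section, we assume that $A$ has no zero row, that is, all components of $\eta$ have positive variance. A zero row $j$ would merely multiply $\varphi$ by the indicator of $\{b_j\ge0\}$. Under this assumption, $\varphi(A,\cdot)$ is continuous by Theorem 2.1.

**Definition 3.1** A *circuit* is a minimal index set $C$ such that the rows of $A^C$ are dependent. We fix a vector $\lambda_C\in\mathbb R^m$ with support $C$ and $\lambda_C^TA=0$, and put $H_C:=\{b\mid\lambda_C^Tb=0\}$. The circuit is *active at $b$* if it is contained in a member of $I(A,b)$.

The vector $\lambda_C$ is unique up to scaling, and distinct circuits define distinct hyperplanes. The set of all $b$ at which $C$ is active is the closed polyhedral cone $\{Az+v\mid z\in\mathbb R^s,\ v\ge0,\ v^C=0\}\subseteq H_C$. If $C$ is active at $b$, then

$$C\in I\big(A,\,b+t(\mathbf 1-\mathbf 1_C)\big)\qquad\text{for all }t>0.\tag{8}$$

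Moreover, the set of $b$ with $C\in I(A,b)$ is relatively open in $H_C$, since $A^Cz=b^C$ is solvable for all $b\in H_C$, with a solution depending continuously on $b$.

Fix $\bar b$, and let $\mathcal C$ be the family of circuits active at $\bar b$. Choose an open ball $U$ around $\bar b$ on which no other circuit is active. We call the hyperplanes $H_C$, $C\in\mathcal C$, *walls*. They cut $U$ into open convex *chambers*. The next statement is a Gaussian counterpart of wall crossing for volumes.

**Proposition 3.1** *For each chamber $\Omega$, there is a real analytic function $\varphi_\Omega$ on $\mathbb R^m$ which coincides with $\varphi(A,\cdot)$ on the closure of $\Omega$. Let $b^*\in U$ lie on exactly one wall $H_C$, and let $\Omega,\Omega'$ be the chambers adjacent to $b^*$. Then,*

$$\varphi_\Omega(b)-\varphi_{\Omega'}(b)=(\lambda_C^Tb)^{\#C-1}g(b)\tag{9}$$

*with a smooth function $g$ on $\mathbb R^m$. If $C\in I(A,b^*)$, then $g(b^*)\ne0$.*

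*Proof* On $\Omega$, the system is nondegenerate, so $I(A,b)$ is locally constant and hence constant. Formula (7) with this family defines $\varphi_\Omega$. The equality extends to the closure by continuity.

No circuit other than $C$ can be active at $b^*$, whence $\kappa(A,b^*)\ge\#C-1$. By Theorem 2.1, $\varphi(A,\cdot)$ has a Taylor expansion of order $\#C-2$ at $b^*$. Both $\varphi_\Omega$ and $\varphi_{\Omega'}$ share it, since each agrees with $\varphi(A,\cdot)$ on a half ball around $b^*$. The same applies to all points of $H_C$ near $b^*$. By analyticity, all derivatives of $\varphi_\Omega-\varphi_{\Omega'}$ up to order $\#C-2$ vanish on the whole of $H_C$. Taylor's formula in the normal direction yields (9).

If $g(b^*)=0$, then (9) is $O(|b-b^*|^{\#C})$, so $\varphi(A,\cdot)$ has an expansion of order $\#C-1$ at $b^*$. By Theorem 2.1, this is impossible when $C\in I(A,b^*)$. □

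Given directions $u_1,\dots,u_k\in\mathbb R^m$, not necessarily distinct, and a set $L\subseteq\{1,\dots,k\}$, let $D_L$ be the composition of the directional derivatives along $u_l$, $l\in L$.

**Theorem 3.2** *Let all components of $\eta$ have positive variance. The derivatives $D_L\Phi_\eta$, $L\subseteq\{1,\dots,k\}$, all exist and are continuous on a neighborhood of $\bar x$ if and only if*

$$\#\{l\mid\lambda_C^Tu_l\ne0\}\le\#C-2\qquad\text{for every circuit $C$ active at }\bar x-\gamma.\tag{10}$$

*In this case, they are Lipschitz continuous near $\bar x$.*

*Proof* We work with $\varphi(A,\cdot)$ near $\bar b=\bar x-\gamma$. Assume (10). When $D_L$ is applied to (9), the factor $\lambda_C^Tb$ can be differentiated at most $\#C-2$ times with a nonzero result. Hence, $D_L\varphi_\Omega=D_L\varphi_{\Omega'}$ on the wall between two adjacent chambers.

If the closures of two chambers contain $b\in U$, a generic segment in a small ball around $b$ connects them by a chain of adjacent chambers, crossing only walls through $b$. Consequently, setting $\psi_L:=D_L\varphi_\Omega$ on the closure of each chamber $\Omega$ defines a function on $U$ unambiguously. This function is continuous, and it is smooth on each of finitely many closed convex pieces. So it is Lipschitz continuous.

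For $l\notin L$, each of the two short segments from $b$ in the directions $\pm u_l$ lies in the closure of one chamber. Both one-sided derivatives of $\psi_L$ along $u_l$ therefore equal $\psi_{L\cup\{l\}}(b)$. As $\psi_\emptyset=\varphi(A,\cdot)$, we conclude that $D_L\varphi(A,\cdot)=\psi_L$ for all $L$.

Conversely, let (10) fail for $C$. Choose $L$ with $\#L=\#C-1$ and $\lambda_C^Tu_l\ne0$ for $l\in L$. By (8) and the remark following it, there are points $b^*$ arbitrarily close to $\bar b$ which satisfy $C\in I(A,b^*)$ and lie on no other wall. At such a point, (9) gives

$$D_L(\varphi_\Omega-\varphi_{\Omega'})(b^*)=(\#C-1)!\;g(b^*)\prod_{l\in L}\lambda_C^Tu_l\ne0.$$

Thus, $D_L\varphi(A,\cdot)$ has different limits on the two sides of the wall. □

We write $C^{k,1}$ for the class of $C^k$ functions whose derivatives of order $k$ are Lipschitz continuous. As usual, being $k\ge2$ times differentiable at a point includes being $k-1$ times differentiable nearby. The following elementary interpolation argument links this notion to Taylor expansions.

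**Proposition 3.2** *Let $k\ge1$. If a function $F$ is of class $C^{k-1,1}$ near $\bar w$ and has a Taylor expansion of order $k$ at $\bar w$, then it is $k$ times differentiable at $\bar w$.*

*Proof* Subtracting the expansion, we may assume that $\bar w=0$ and $F(w)=o(|w|^k)$. Let $|\alpha|=k-1$ and $\tau\in(0,1)$. The difference quotient of multi-order $\alpha$ and step $\tau|w|$ at $w$ is an average of $\partial^\alpha F$ over points within distance $k\tau|w|$ of $w$. Hence,

$$|\partial^\alpha F(w)|\le c\tau|w|+\tau^{1-k}o(|w|).$$

Since $\tau$ is arbitrary, $\partial^\alpha F(w)=o(|w|)$. So $\partial^\alpha F$ is differentiable at $0$. □

**Corollary 3.2** *Let all components of $\eta$ have positive variance, and let $\mathcal C$ be the family of circuits active at $\bar x-\gamma$.*

*(a) For a multi-index $\alpha$, the derivatives $\partial^\beta\Phi_\eta$, $\beta\le\alpha$, all exist and are continuous near $\bar x$ if and only if $\sum_{i\in C}\alpha_i\le\#C-2$ for all $C\in\mathcal C$.*

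*(b) $\Phi_\eta$ is of class $C^k$ near $\bar x$ if and only if $\#C\ge k+2$ for all $C\in\mathcal C$. It is then of class $C^{k,1}$ near $\bar x$.*

*(c) For $k\ge1$, $\Phi_\eta$ is $k$ times differentiable at $\bar x$ if and only if $\kappa(A,\bar x-\gamma)>k$ and $\#C\ge k+1$ for all $C\in\mathcal C$.*

*Proof* Part (a) is Theorem 3.2 for coordinate directions, and (b) follows from it. In (c), sufficiency follows from (b), Theorem 2.1 and Proposition 3.2. Conversely, $k$-fold differentiability at $\bar x$ gives an expansion of order $k$ at $\bar x$, so $\kappa>k$. It also gives expansions of order $k-1$ at all nearby points. By (8) and Theorem 2.1, this excludes active circuits with $\#C\le k$. □

Let us return to (2) at $\bar x=0$. The only face with dependent active rows is the vertex $0$, so $\kappa=s$. The active circuits are $\{s+1,s+2\}$, $\{1,\dots,s,s+1\}$ and $\{1,\dots,s,s+2\}$. This proves the claims made in the introduction. Moreover, all derivatives of order at most $s-1$ in the variables $x_1,\dots,x_s$ are continuous near the origin, although even pairwise independence of the active rows fails.

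Theorem 3.2 also applies to the probability function $x\mapsto P(A\xi\le Bx)$, where $A$ has no zero row. Take the $u_l$ among the columns of $B$. It follows that this function is of class $C^{k,1}$ near $\bar x$ if $\lambda_C^TB=0$ for all circuits active at $B\bar x$ with $\#C\le k+1$. Thus, a dependence among the inequalities which holds for every decision $x$ does no harm.

## 4 Differentiability with respect to matrices and covariances

We now let $A$ vary and admit zero rows again. By Theorem 2.1, this has no effect on the order of Taylor expansion at a point. It does affect regularity on a neighborhood, because a small change of $A$ can create a degenerate face far from the origin. Following Koyama (2013), we record points at infinity by homogenization.

**Definition 4.1** Let $I^*(A,b)$ be the family of all sets $\{i\mid a_iz=tb_i\}$, where $(z,t)\ne0$, $t\ge0$ and $Az\le tb$. Denoting the augmented matrix by $(A|b)$, put

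$$\rho(A,b):=\min\{\operatorname{rank}(A|b)^J\mid J\subseteq I\in I^*(A,b),\ \operatorname{rank}(A|b)^J<\#J\}.$$

Thus, $\rho(A,b)>k$ means that any at most $k+1$ rows of $(A|b)$ which are active at a common point, finite or infinite, are independent. Finite values of $\rho$ do not exceed $s$.

**Proposition 4.1** *If every set of at most $k+1$ rows of $\bar A$ is independent, then the function (3) is of class $C^{k,1}$ near $\bar w$.*

*Proof* There are no zero rows, so Proposition 2.1 applies to all entries $\theta$. The $F_\theta$ are locally bounded, which settles the case $k=0$. For $k\ge1$, (4) shows that every set of at most $k$ rows of $\bar A'$ is independent. By induction, all $F_\theta$ are of class $C^{k-1,1}$ near $\bar w$. Being continuous, they are the partial derivatives of $F$. □

**Proposition 4.2** *If $r:=\rho(\bar A,\bar b)<\infty$, then every neighborhood of $(\bar A,\bar b)$ contains a system $(A,b)$ with $\kappa(A,b)\le r$.*

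*Proof* Let $J$ attain the minimum in Definition 4.1, its rows being active at $(z,t)$, and let $\delta>0$. If $t>0$, put $A:=\bar A$ and $z_0:=z/t$. If $t=0$, normalize $|z|=1$ and put

$$A:=\bar A+\delta\,\bar bz^T,\qquad z_0:=z/\delta.\tag{11}$$

In both cases, $Az_0\le\bar b$ with equality in the rows $J$, and $\operatorname{rank}A^J\le\operatorname{rank}(\bar A|\bar b)^J=r<\#J$. For $b:=\bar b+\delta(\mathbf 1-\mathbf 1_J)$, the active set of $z_0$ is exactly $J$. Hence, $\kappa(A,b)\le r$. Now let $\delta$ tend to zero. □

**Theorem 4.1** *Let $\xi$ be as in Theorem 2.1, and regard $\varphi$ as a function of $(A,b)$.*

*(a) For $k\ge0$, $\varphi$ is of class $C^k$ near $(\bar A,\bar b)$ if and only if $\rho(\bar A,\bar b)>k$. It is then of class $C^{k,1}$ near this point.*

*(b) For $k\ge2$, $\varphi$ is $k$ times differentiable at $(\bar A,\bar b)$ if and only if $\rho(\bar A,\bar b)\ge k$ and $\kappa(\bar A,\bar b)>k$.*

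*(c) $\varphi$ is of class $C^\infty$ near $(\bar A,\bar b)$ if and only if $\rho(\bar A,\bar b)=\infty$.*

*Proof* If $\varphi$ has Taylor expansions of order $j$ at all points near $(\bar A,\bar b)$, then $\rho(\bar A,\bar b)>j$ by Proposition 4.2 and Theorem 2.1. Together with Theorem 2.1, this proves necessity in all three statements.

For sufficiency in (a), let $f$ be the density of $\xi$. Choose a smooth function $\beta$ with compact support in $(1,2)$ and $\int\beta(r)r^{-1}dr=1$. For $y=(z,t)\in\mathbb R^{s+1}$, put

$$W(y):=\beta(|y|)\,t^{-s-1}f(z/t)\quad(t>0),\qquad W(y):=0\quad(t\le0).$$

On the support of $W$, $|z|$ stays away from zero as $t\downarrow0$. The decay of $f$ and its derivatives therefore shows that $W$ is smooth. Its support lies in the compact set $K:=\{y\mid1\le|y|\le2,\ t\ge0\}$. With $M:=(A|-b)$, the substitution $z=tu$ yields

$$\int_{\{My\le0\}}W(y)\,dy=\int_{\{Au\le b\}}f(u)\int_0^\infty\beta\big(t\sqrt{1+|u|^2}\big)\frac{dt}{t}\,du=\varphi(A,b).$$

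Let $\bar M:=(\bar A|-\bar b)$ and $y_0\in K$. If $y_0$ violates $\bar My\le0$, then $My\le0$ is violated for all $(M,y)$ near $(\bar M,y_0)$. Otherwise, the inequalities inactive at $y_0$ hold for all such $(M,y)$. A finite smooth partition of unity on $K$ thus represents $\varphi$, near $(\bar A,\bar b)$, as a sum of integrals

$$\int_{\{M^Iy\le0\}}W_\nu(y)\,dy,\qquad I\in I^*(\bar A,\bar b),$$

with fixed smooth functions $W_\nu$ of compact support. If $\rho(\bar A,\bar b)>k$, Proposition 4.1 applies to each of them. This proves (a).

Sufficiency in (b) follows from (a), Theorem 2.1 and Proposition 3.2. If $\rho(\bar A,\bar b)=\infty$, then $\varphi$ is of class $C^s$ on an open neighborhood. By (a), $\rho>s$, and hence $\rho=\infty$, at every point of this neighborhood. Another application of (a) gives (c). □

As an illustration, let $s=3$ and consider

$$\pm z_1\le1,\qquad\pm z_2\le1.$$

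This system is nondegenerate and has no redundant inequality. All four rows are active at $(z,t)=((0,0,1),0)$. The four rows of $(A|b)$ are dependent, whereas any three are independent, so $\rho=3$. Consequently, $\varphi$ has Taylor expansions of all orders at this system, but it is not four times differentiable there, and it is not of class $C^3$ on any neighborhood. The perturbation (11) shows the reason: it tilts the prism into a pyramid with a degenerate apex at $(0,0,1/\delta)$. Hence, the theorem of Henrion and Römisch does not extend to variable matrices.

Analyticity requires still more. The sufficiency part of the next theorem is essentially due to Koyama (2013). We add the converse.

**Theorem 4.2** *Let $\xi$ be nondegenerate normal. Then, $\varphi$ is real analytic near $(\bar A,\bar b)$ if and only if $\operatorname{rank}\bar A^I=\#I$ for all $I\in I^*(\bar A,\bar b)$.*

*Proof* Assume the rank condition, and let $\mathcal K$ be the family of all subsets of members of $I^*(\bar A,\bar b)$. By compactness of the unit sphere in $\mathbb R^{s+1}$, all nearby systems satisfy $I(A,b)\subseteq\mathcal K$. In particular, they are nondegenerate.

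For the reverse inclusion, let $J\subseteq I\in I^*(\bar A,\bar b)$, where $I$ is the active set at $(z,t)$. Then, $I$ is also the active set of a solution $z_0$ of $\bar Az\le\bar b$. For $t>0$, take $z_0=z/t$. For $t=0$, add a large multiple of $z$ to a solution of $\bar A^Iu=\bar b^I$. For small $\delta>0$ and $(A,b)$ near $(\bar A,\bar b)$, the equation $A^Iu=(b-\delta\mathbf 1_{I\setminus J})^I$ has a solution near $z_0$. This shows that $J\in I(A,b)$. Thus, $I(A,b)=\mathcal K$ locally, and (7) is a fixed sum of analytic functions.

Conversely, let $\varphi$ be analytic, and suppose that $\bar A^I$ has dependent rows, where $I$ is the active set at $(z,t)$. By Theorem 4.1, the rows of $(\bar A|\bar b)^I$ are independent. Hence, $\bar A^Iu=\bar b^I$ has no solution, and $t=0$. Normalize $|z|=1$ and put $A_\delta:=\bar A+\delta\bar bz^T$. Fix $\tau>0$ so small that $\bar b^I-\tau\mathbf 1\le\bar A^Iu\le\bar b^I+\tau\mathbf 1$ is infeasible and that, by (6),

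$$d(\delta):=P\big(A_\delta\xi\le\bar b+\tau\mathbf 1,\ A_\delta^I\xi>\bar b^I-\tau\mathbf 1\big)$$

is analytic near $\delta=0$. Proposition 2.2 gives $d(\delta)=O(|\delta|^N)$ for every $N$, so $d$ vanishes near zero. But for $\delta>0$, the event occurs for all $\xi$ in a neighborhood of $z/\delta$, whence $d(\delta)>0$. This is a contradiction. □

For example, at the strip $\pm z_1\le1$ in $\mathbb R^2$, the function $\varphi$ is of class $C^\infty$ but not analytic.

Henrion and Römisch also pointed to derivatives with respect to the covariance matrix. Let $\Psi(x,\Sigma)$ be the distribution function of the centered normal distribution with covariance matrix $\Sigma$, and let $\mathcal S$ be the cone of positive semidefinite $(m,m)$-matrices. For positive definite $\Sigma$, $\Psi$ is smooth and satisfies the classical identities (see Plackett 1954)

$$\frac{\partial\Psi}{\partial\Sigma_{ij}}=\frac{\partial^2\Psi}{\partial x_i\partial x_j}\quad(i<j),\qquad\frac{\partial\Psi}{\partial\Sigma_{ii}}=\frac12\frac{\partial^2\Psi}{\partial x_i^2}.\tag{12}$$

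**Theorem 4.3** *Let $\bar x\in\mathbb R^m$, $\bar\Sigma\in\mathcal S$ and $k\ge0$. The following are equivalent:*

*(a) All partial derivatives of $\Psi$ of order at most $k$ in $(x,\Sigma)$ extend continuously from positive definite $\Sigma$ to a neighborhood of $(\bar x,\bar\Sigma)$ in $\mathbb R^m\times\mathcal S$.*

*(b) All principal minors of $\bar\Sigma+\bar x\bar x^T$ of order at most $2k+1$ are positive.*

*Proof* Let $\xi$ be standard normal in $\mathbb R^{m+1}$, so that $\varphi(A,x)=\Psi(x,AA^T)$. Put $A_\Sigma:=(\Sigma^{1/2}|0)$ and $\bar A:=A_{\bar\Sigma}$. All rows are active at the point $(z,0)$, where $z$ is the last unit vector. The Gram matrix of the rows of $(\bar A|\bar x)$ is $\bar\Sigma+\bar x\bar x^T$. Hence, (b) means that $\rho(\bar A,\bar x)>2k$.

By (12), statement (a) is equivalent to the continuous extendability of the derivatives $\partial_x^\alpha\Psi$ with $|\alpha|\le2k$. If (b) holds, then $\varphi$ is of class $C^{2k}$ near $(\bar A,\bar x)$ by Theorem 4.1. Since $\Sigma\mapsto A_\Sigma$ is continuous on $\mathcal S$, the functions $\partial_x^\alpha\varphi(A_\Sigma,x)$ are the required extensions.

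Conversely, assume (a), and let $\Sigma\in\mathcal S$ be close to $\bar\Sigma$. Denote the identity matrix by $\mathrm{Id}$. As $\delta\downarrow0$, the functions $\Psi(\cdot,\Sigma+\delta\,\mathrm{Id})$ converge in $C^{2k}$ on a fixed ball around $\bar x$. They also converge almost everywhere to $\Psi(\cdot,\Sigma)$. As distribution functions are continuous from the right, $\Psi(\cdot,\Sigma)$ equals the $C^{2k}$ limit throughout this ball. Theorem 2.1 now yields $\kappa(A,x)>2k$ for all $(A,x)$ near $(\bar A,\bar x)$. By Proposition 4.2, $\rho(\bar A,\bar x)>2k$. □

In particular, if $m\ge3$ and $\operatorname{rank}\bar\Sigma\le1$, statement (a) fails for $k=1$ at every $\bar x$.

We close with the probability function $x\mapsto P(A(x)\xi\le h(x))$ for smooth $A$ and $h$. By composition, the conditions of Theorems 2.1 and 4.1, evaluated at $(A(\bar x),h(\bar x))$, are sufficient for the corresponding properties at or near $\bar x$. They are also necessary if $x\mapsto(A(x),h(x))$ is a submersion at $\bar x$. For special parametrizations, the probability function can be smoother, as the end of Section 3 shows.
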